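# A Direct Proof of the Li–Başar Theorem on Stable Noncooperative Equilibria

Claude

*Autonomous unpublished manuscript*

*For twice differentiable, strongly convex two-player games satisfying the Li–Başar contraction condition, one convexity inequality replaces the implicit function theorem in the proof that there is a unique, stable Nash equilibrium.*

**Key Words**—Game theory; Nash equilibria; reaction functions; distributed algorithms; contraction mappings.

**Abstract**—Li and Başar (1987) considered two-player games on Hilbert spaces in which each cost is twice differentiable, is strongly convex in the player's own decision, and attains its minimum in that decision. They showed that alternating optimal responses converge to a unique Nash equilibrium if a certain product of second derivatives has norm uniformly less than one. In this paper, their theorem is proved without the implicit function theorem. The behavior of the reaction functions is read off from the sign of one slope of a convex function of a real variable. The chain rule, the scalar mean value theorem and a geometric series then finish the proof. Neither continuity of the second derivatives nor a uniform modulus of convexity is needed. Two examples indicate the scope of the hypotheses.

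## 1. INTRODUCTION

ALTERNATING OPTIMAL RESPONSES give a natural way of computing a noncooperative equilibrium, since each player needs only his own cost and the latest decision of his opponent. A basic convergence result for nonquadratic games is Theorem 1 of Li and Başar (1987). Its proof has one heavy ingredient, the implicit function theorem in Banach spaces, which constructs the reaction functions locally and shows them to be differentiable. The construction is redundant, because optimal responses exist by hypothesis. This suggests that a more direct argument should be available.

The related literature is of three kinds. First, Başar (1987) and Caruso *et al.* (2020) have studied modified iterations, which can converge when the contraction property fails. Second, there are short convergence proofs that use only strong convexity and global Lipschitz constants (Facchinei and Pang, 2010; Wang and Li, 2020; Wang *et al.*, 2023). These require more restrictive conditions and do not yield the theorem in question. Third, convexity has been used outside game theory to compare a minimizer with its linear prediction. Hjort and Pollard (1993) do so in statistics, confining a minimizer to a ball by examining only the boundary of the ball. Petrulionyte *et al.* (2024) do so in bilevel optimization, where they differentiate the minimizer of a strongly convex functional with respect to a finite-dimensional parameter. The ideas of linear prediction and of confinement used below are taken from these two works.

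In this paper, the two ideas are combined into one inequality, which leads to a short and self-contained proof of the full Li–Başar theorem. The error of the linear prediction is cut down to the size of the perturbation, and convexity then shows that for small perturbations no cutting has taken place. The simplification lies in this step. The contraction argument that follows is the classical one, also used by Li and Başar, and is written out for completeness.

Section 2 describes the game and the hypotheses. Section 3 contains the theorem, its proof and a comparison with earlier arguments. Two examples are given in Section 4, and Section 5 concludes.

## 2. PROBLEM FORMULATION

The notation of Li and Başar (1987) is retained. Two decision makers, DM1 and DM2, choose $u\in U$ and $v\in V$, where $U$ and $V$ are real Hilbert spaces, and DM$i$ minimizes $J^i:U\times V\to\mathbb R$.

*Definition 2.1.* A pair $(u^N,v^N)$ is a *Nash equilibrium* if $u^N$ minimizes $J^1(\cdot,v^N)$ and $v^N$ minimizes $J^2(u^N,\cdot)$. □

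The following hypotheses are made.

(A1) $J^1$ and $J^2$ are twice Fréchet differentiable.

(A2) Each cost is strongly convex in the player's own decision, in the pointwise sense: for every $(u,v)$ there is an $m>0$, which may depend on $(u,v)$, such that

$$\langle h,\nabla^2_{u^2}J^1(u,v)h\rangle\ge m\|h\|^2,\qquad \langle z,\nabla^2_{v^2}J^2(u,v)z\rangle\ge m\|z\|^2$$

for all $h\in U$ and $z\in V$.

(A3) The functionals $J^1(\cdot,v)$ and $J^2(u,\cdot)$ attain their minima, for all $v$ and $u$.

By (A2), the functionals in (A3) are strictly convex, so their minimizers are unique. They are denoted by $L_1(v)$ and $L_2(u)$. No regularity of these *reaction functions* is presupposed. A pair $(u,v)$ is a Nash equilibrium exactly when $u=L_1(v)$ and $v=L_2(u)$. Depending on who moves first, the algorithm is

$$u_{k+1}=L_1(v_k),\quad v_{k+1}=L_2(u_{k+1}),\qquad v_0\in V,\tag{2.1}$$

or

$$v_{k+1}=L_2(u_k),\quad u_{k+1}=L_1(v_{k+1}),\qquad u_0\in U.\tag{2.1$'$}$$

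*Definition 2.2.* A Nash equilibrium is *stable* if both (2.1) and (2.1′) converge to it from every starting point. □

The self-adjoint operators in (A2) have bounded inverses, so one may define

$$M_1(v)=\big[(\nabla^2_{u^2}J^1)^{-1}\nabla^2_{uv}J^1\big]_{(L_1(v),\,v)},\qquad M_2(u)=\big[(\nabla^2_{v^2}J^2)^{-1}\nabla^2_{vu}J^2\big]_{(u,\,L_2(u))},$$

where the outer subscripts are the points of evaluation.

## 3. EXISTENCE, UNIQUENESS AND STABILITY OF THE EQUILIBRIUM

*Theorem 1* (Li and Başar, 1987). Let (A1)–(A3) hold, and let one of the following conditions hold for some $\alpha<1$:

(i) $\|M_1(L_2(u))\,M_2(u)\|\le\alpha$ for all $u\in U$;

(ii) $\|M_2(L_1(v))\,M_1(v)\|\le\alpha$ for all $v\in V$.

Then the game has exactly one Nash equilibrium, and it is stable. □

*Remark 3.1.* The products in (i) and (ii) are the operators $T_{uu}$ and $T_{vv}$ of the original statement. The original proof also relies on a standing assumption that the second derivatives are continuous, which is not made here. □

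*Remark 3.2.* Hypothesis (A2) includes strong convexity with a uniform modulus. It also includes the form used by Li and Başar, in which the self-adjoint operator $A=\nabla^2_{u^2}J^1$ is positive and has a bounded inverse, and likewise for $J^2$. Indeed, the Cauchy–Schwarz inequality for the form $\langle\cdot,A\,\cdot\rangle$, applied to $h$ and $A^{-1}h$, gives

$$\|h\|^4\le\langle h,Ah\rangle\langle A^{-1}h,h\rangle\le\langle h,Ah\rangle\,\|A^{-1}\|\,\|h\|^2,$$

so that $m=1/\|A^{-1}\|$ will do. Boundedness of the inverse is automatic in finite dimensions. In general the theorem is false without it (Example 4.2). □

*Proof of Theorem 1.* By the symmetry between the players, it suffices to treat (i).

*Step 1: $L_1$ and $L_2$ have Fréchet derivatives $-M_1$ and $-M_2$.* Fix $v$, put $u=L_1(v)$, and let $A=\nabla^2_{u^2}J^1$, $B=\nabla^2_{uv}J^1$ and $m$ be taken at $(u,v)$. For $y\ne0$ in $V$, introduce the predicted response to $v+y$ and its error,

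$$p=u-A^{-1}By,\qquad d=L_1(v+y)-p.$$

The claim is that $\|d\|=o(\|y\|)$ as $y\to0$. Shorten $d$ to $h=td$, where $t\in(0,1]$ is chosen so that

$$\|h\|=\min\{\|d\|,\|y\|\}.$$

The point $(p+h,v+y)$ then lies within $O(\|y\|)$ of $(u,v)$, where $\nabla_uJ^1$ vanishes. Hence, by the definition of the derivative,

$$\nabla_uJ^1(p+h,v+y)=A(h-A^{-1}By)+By+r=Ah+r,\qquad \|r\|=o(\|y\|).\tag{3.1}$$

The convex function $s\mapsto J^1(p+sd,v+y)$ is least at $s=1$, so its slope at $s=t$ is nonpositive. Multiplying this slope by $t$ gives

$$0\ \ge\ \langle h,Ah+r\rangle\ \ge\ m\|h\|^2-\|h\|\,\|r\|.\tag{3.2}$$

Thus $\|h\|\le\|r\|/m=o(\|y\|)$. For small $y$ this forces $\|h\|<\|y\|$, so that $h=d$, and the claim follows. The same argument applies to $L_2$. In particular, both maps are continuous.

*Step 2: $T=L_1\circ L_2$ is a contraction.* By the chain rule, $T'(u)=M_1(L_2(u))M_2(u)$. Given $a,b\in U$, put $w=T(a)-T(b)$. The mean value theorem for the real function $s\mapsto\langle w,T(b+s(a-b))\rangle$ on $[0,1]$ provides a point $\xi$ such that

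$$\|w\|^2=\langle w,T'(\xi)(a-b)\rangle\le\alpha\|w\|\,\|a-b\|.$$

Therefore

$$\|T(a)-T(b)\|\le\alpha\|a-b\|.\tag{3.3}$$

*Step 3: Convergence and uniqueness.* Under either (2.1) or (2.1′), $u_{k+1}=T(u_k)$ for $k\ge1$. By (3.3), $\|u_{k+1}-u_k\|\le\alpha^{k-1}\|u_2-u_1\|$. These increments are summable, so $u_k$ tends to a limit $u^N$. By continuity, $v_k\to v^N=L_2(u^N)$ and $u^N=L_1(v^N)$, so the limit is a Nash equilibrium.

Any Nash equilibrium $(u,v)$ satisfies $u=T(u)$, whence $\|u-u^N\|\le\alpha\|u-u^N\|$. Thus $u=u^N$ and $v=L_2(u)=v^N$. The equilibrium is therefore unique, and it is reached from every starting point. □

*Remark 3.3.* The proof may be compared with the original one, which invokes the implicit function theorem (Kantorovich and Akilov, 1964). With the standard proof of that theorem included, the original route to the formula $L_1'=-M_1$ is as follows.

(a) Continuity of the second derivatives and the mean value inequality show that $x\mapsto x-A^{-1}\nabla_uJ^1(x,v+y)$ is a contraction of a small ball into itself.

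(b) A fixed point argument produces a local solution of $\nabla_uJ^1=0$.

(c) The local solution is shown to be continuous, and then differentiable.

(d) The local solutions are joined into the global reaction function.

(e) The identity $\nabla_uJ^1(L_1(v),v)=0$ is differentiated.

All five stages are replaced by (3.1) and (3.2), which involve the second derivatives at a single point. The mean value and fixed point arguments, which that route uses both inside the implicit function theorem and afterwards, are now used only once. □

*Remark 3.4.* The short proofs mentioned in Section 1 assume uniform convexity moduli $m_i$ and global bounds $\ell_i$ on the coupling between the players. They compare the new response with the old response $u$, rather than with $p$. For two players this gives a contraction when $\ell_1\ell_2<m_1m_2$, a condition that loses any cancellation in the product (i). For instance, take $U=V=\mathbb R^2$ and

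$$J^1=\tfrac12\|u-Pv\|^2,\quad J^2=\tfrac12\|v-Qu\|^2,\quad P=\operatorname{diag}(2,0),\quad Q=\operatorname{diag}(0,2).$$

Then $\ell_1\ell_2/(m_1m_2)=4$, whereas the product in (i) is $PQ=0$. □

*Remark 3.5.* The content of Steps 2 and 3 belongs to the theorem itself. If $U=V$, $F:U\to U$ is twice differentiable, $J^1=\frac12\|u-F(v)\|^2$ and $J^2=\frac12\|v-u\|^2$, then $T=F$ and (i) reads $\|F'\|\le\alpha$. Theorem 1 thus contains Banach's contraction principle for such maps.

Note also that the operator norm in (i) may be induced by any equivalent norm on $U$. One only replaces $\langle w,\cdot\rangle$ in Step 2 by a linear functional of norm one taking the value $\|w\|$ at $w$. □

## 4. TWO ILLUSTRATIVE EXAMPLES

The first example is covered by the above proof, although it has neither continuous second derivatives nor a uniform modulus of convexity. The second shows that (A2) cannot be relaxed to strict positivity.

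*Example 4.1.* Let $U=V=\mathbb R$, and let $f(s)=5s+s^2\sin(1/s)$, with $f(0)=0$. Then $f$ is differentiable, $2\le f'\le8$, and $f'$ is discontinuous at $0$. Put

$$J^1(u,v)=\int_0^u\arctan f(s)\,ds-u\arctan v,\qquad J^2(u,v)=J^1(v,u).$$

Both costs are twice differentiable, and

$$\nabla^2_{u^2}J^1=\frac{f'(u)}{1+f(u)^2}>0,\qquad \nabla^2_{uv}J^1=-\frac1{1+v^2}.$$

The reaction functions are $L_1=L_2=f^{-1}$, and $M_1(v)=-1/f'(L_1(v))$, with the same formula for $M_2$. Hence (i) holds with $\alpha=1/4$, and the origin is the unique, stable equilibrium.

The reaction functions are not continuously differentiable at the equilibrium, so the form of the implicit function theorem used in the original proof cannot apply. Moreover, $\nabla^2_{u^2}J^1\to0$ as $|u|\to\infty$, so the argument described in Remark 3.4 does not apply either. □

*Example 4.2.* Let $U=L^2(0,1)$ and $V=\mathbb R$. Write $x_+=\max\{x,0\}$, let $\chi_v$ be the indicator function of $\{s\in(0,1):s<v\}$, and put

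$$J^1=\int_0^1\Big[\tfrac12(v-s)^4u(s)^2-(v-s)_+^4\,u(s)\Big]ds,\qquad J^2=\tfrac12\Big(v-\int_0^1u(s)\,ds\Big)^2.$$

The coefficients $(v-s)^4$ and $(v-s)_+^4$ are twice continuously differentiable as maps from $v\in\mathbb R$ into $C[0,1]$. Both costs are therefore twice continuously differentiable, and

$$\nabla_uJ^1=(v-s)^4(u-\chi_v),\qquad \nabla^2_{uv}J^1=4(v-s)^3(u-\chi_v).$$

The operator $A=\nabla^2_{u^2}J^1$ is multiplication by $(v-s)^4$. It satisfies $\langle h,Ah\rangle>0$ for all $h\ne0$, and so has an inverse on its range, but this inverse is unbounded when $0\le v\le1$.

The reaction functions are $L_1(v)=\chi_v$ and $L_2(u)=\int_0^1u(s)\,ds$. Since $\nabla^2_{uv}J^1$ vanishes at $(\chi_v,v)$, one has $M_1\equiv0$, and both (i) and (ii) hold. Nevertheless, $(\chi_v,v)$ is a Nash equilibrium for every $v\in[0,1]$. □

## 5. CONCLUSIONS

The existence, uniqueness and stability theorem of Li and Başar has been proved under (A1)–(A3) and either of their two contraction conditions. The implicit function theorem and the joining of its local solutions have been replaced by the single inequality (3.2), and continuity of the second derivatives has thereby become unnecessary.

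Only unconstrained two-player games have been treated. Step 1 regards the opponent's decision merely as a parameter, so it applies unchanged to each reaction function of a game with more players. Constrained games are not covered, since the gradient need not vanish at a constrained minimum and (3.1) may then fail.
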